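# A Short Proof of Schott's Dimensionality Tests in Corrected Form

Claude

*Autonomous unpublished manuscript*

Schott (1994) proposed chi-squared tests for the dimension of a regression with elliptically symmetric predictors. His main test combines slice means with slice covariance matrices. We give a short proof of its limiting null distribution, using only the basic limit theorems and linear algebra. We assume finite fourth moments, equiprobable and nondegenerate slices, Schott's ordering of certain latent roots, and that the moments used reveal every direction of the regression. The last condition is absent from the published statement, and the published weight matrix omits a covariance term. Examples show that the statement is false without these two amendments. We also determine exactly when, under the same assumptions, the published weight matrix gives the claimed limit.

KEY WORDS: Coverage condition; Elliptically symmetric distribution; Sliced inverse regression; Triangular square root; Wald statistic.

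## 1. INTRODUCTION

Suppose that a response $y$ and a $p$-dimensional predictor $x$ satisfy

$$y=f(\beta_1'x,\ldots,\beta_k'x,\varepsilon),\tag{1}$$

where $k<p$, the $\beta_j$ are linearly independent, and $\varepsilon$ is independent of $x$. In sliced inverse regression (Li 1991), $N=nh$ independent observations are ordered by $y$ and cut into $h$ slices of size $n$. Differences among the slices then carry information about $k$. For elliptically symmetric $x$, Schott (1994) constructed Wald tests from the slice means, from the slice covariance matrices, and from both together. The combined test, his Theorem 2, is our main subject.

Schott's proof expands an inverse square root and several eigenprojections, the latter by the perturbation formula in Tyler (1981). It then computes covariances with Kronecker products and commutation matrices, and finds the degrees of freedom by splitting the signal space into three parts. We know of no other proof for this statistic.

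Later work treats related statistics. Bura and Cook (2001) and Ye and Yang (2010) obtained weighted chi-squared tests from the singular value theory of Eaton and Tyler (1994). Li and Hsing (2010) gave an adjusted test based on means for elliptical predictors. Bura and Yang (2011) and Al-Sadoon (2017) developed general theories of rank tests. To apply such a theory here, one must still find the limiting covariance matrix and its rank, which is most of the work.

Our proof rests on three observations.

1. A triangular standardization does not mix the signal coordinates into the noise coordinates. The standardizing matrix therefore needs no expansion.
2. The latent vectors of the small roots depend, to first order, only on the noise rows of the matrix. No rate of convergence is needed for the signal block.
3. The variance of a contrast of the projected means is a weighted mean square of affine functions. The degrees of freedom follow by asking when these functions vanish.

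The argument also allows for the randomness of the slice boundaries. Schott's calculation ignores it, and Portier (2016) showed that it can change limiting distributions.

The theorem cannot be proved exactly as printed. Apart from two apparent misprints, its weight matrix lacks a term that vanishes for normal predictors but not for all elliptical ones. It also needs a coverage condition of the kind now customary (see Cook 2004). Section 2 sets out the assumptions, and Section 3 states the corrected results, which have Schott's degrees of freedom. Section 4 gives counterexamples to the uncorrected statements. The proofs are in the Appendix and do not use Section 4.

## 2. CANONICAL COORDINATES AND DIMENSIONALITY MATRICES

Fix $h\ge2$. Let $I_1,\ldots,I_h$ be the intervals determined by the $(i/h)$th quantiles of $y$, and write $E_i$ for expectation given $y\in I_i$. Let $\mu_i$ and $\Omega_i$ be the mean and covariance matrix of $x$ given $y\in I_i$, and put $\Omega=h^{-1}\sum\Omega_i$.

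The statistics below are affine invariant, so we may choose coordinates. First make the elliptical vector $x$ spherical, with mean $0$ and covariance matrix $I$, in such a way that (1) involves only its first $k$ coordinates. Let $\Gamma$ consist of the last $p-k$ columns of $I$, and put $v=\Gamma'x$ and $u=x-\Gamma v$. Then

$$(y,u,Ov)\text{ has the same law as }(y,u,v)\text{ for every orthogonal }O.\tag{2}$$

Within slice $i$, therefore, $v$ has mean $0$, is uncorrelated with $u$, and has covariance matrix $\tau_iI$, where $\sum\tau_i=h$. A linear change of the first $k$ coordinates now gives $\Omega=I$ and preserves (2). We use these coordinates throughout.

Put $M=(\mu_1,\ldots,\mu_h)$ and $D_i=\Omega_i-\tau_iI$, so that

$$\Gamma'\mu_i=0,\qquad\Gamma'D_i=0,\qquad\sum\mu_i=0,\qquad\sum D_i=0.\tag{3}$$

Schott's dimensionality matrices are

$$W_1=h^{-1}MM',\qquad W_2=h^{-1}\sum D_i^2,\qquad W_3=W_1+W_2,$$

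with ranks $k_1,k_2,k_3$. To estimate the $\tau_i$ he also uses $W_2^*=h^{-1}\sum(\Omega_i-I)^2$ and $W_3^*=W_1+W_2^*$. On the column space of $\Gamma$, both have the latent root $\lambda=h^{-1}\sum(\tau_i-1)^2$.

The assumptions for a test based on $W_r$ are as follows.

**(A1)** The vector $x$ is elliptically symmetric with finite fourth moments, $\Omega$ is nonsingular, and $P(y\in I_i)=1/h$ and $\tau_i>0$ for each $i$.

**(A2)** If $r=2$ or $3$, then $W_r^*-\lambda I$ is nonnegative definite and has the same null space as $W_r$.

**(A3)** $k_r=k$.

Condition (A1) spells out Schott's setting. For $r=2$, (A2) is his stipulation that the informative roots of $W_2^*$ are the dominant ones. Adding $W_1$ shows that this implies (A2) for $r=3$. Condition (A3) is the coverage condition. It says that the columns of $\Gamma$ span the null space of $W_r$.

## 3. THE TESTS AND THEIR NULL DISTRIBUTIONS

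Consider the hypothesis $H_{0m}^r\colon k_r=m$, and put $q=p-m$. When forming the sample slices, break ties in $y$ by the observation index. Let $\hat\Omega_i$ be the sample covariance matrix in slice $i$, and put $\hat\Omega=h^{-1}\sum\hat\Omega_i$. We use the divisor $n$; using $n-1$ changes no limit.

Let $\hat\mu_i$ and $S_i$ be the mean and covariance matrix, in slice $i$, of the standardized observations $\hat w=\hat\Omega^{-1/2}(x-\bar x)$. Define

$$\hat W_1^*=\hat W_1=h^{-1}\sum\hat\mu_i\hat\mu_i',\qquad\hat W_2^*=h^{-1}\sum(S_i-I)^2,\qquad\hat W_3^*=\hat W_1+\hat W_2^*.$$

Let the columns of $\hat\Gamma_*$ be orthonormal latent vectors for the $q$ smallest roots of $\hat W_r^*$, and put

$$\hat\tau_i=q^{-1}\operatorname{tr}(\hat\Gamma_*'S_i\hat\Gamma_*),\qquad\hat D_i=S_i-\hat\tau_iI,\qquad\hat W_2=h^{-1}\sum\hat D_i^2,\qquad\hat W_3=\hat W_1+\hat W_2.$$

Obtain $\hat\Gamma$ from $\hat W_r$ in the same way. The tests are based on

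$$a_i=n^{1/2}\hat\Gamma'\hat\mu_i,\qquad Z_i=n^{1/2}\hat\Gamma'\hat D_i\hat\Gamma.$$

Our $a_i$ is Schott's $\mathbf y_i$, with the factor $n^{1/2}$ that his proof uses and his statement omits.

Two weight matrices are needed. With $\alpha_i=E_i(v_1^4)/3$ and $\tau=(\tau_1,\ldots,\tau_h)'$, the first is

$$G=(I-h^{-1}\tau\mathbf 1')\operatorname{diag}(\alpha_1,\ldots,\alpha_h)(I-h^{-1}\mathbf 1\tau').$$

For the second, put $g=|v|^2/(p-k)$ and $K_j=D_j-h^{-1}\sum_i\tau_iD_i$. Define the symmetric $h\times h$ matrix $C$ by

$$c'Cc=\sum_{j=1}^hE_j\big[g\,\{e_j-(u-\mu_j)'K_jb\}^2\big],\tag{4}$$

where

$$b=h^{-1}W_3^+Mc,\qquad e_j=c_j-\bar c-\mu_j'b,\tag{5}$$

and $+$ denotes the Moore–Penrose inverse.

To compare this with Schott's matrix, put

$$H_j=E_j\{g(u-\mu_j)(u-\mu_j)'\},\qquad s_j=E_j\{g(u-\mu_j)\},$$

$$R=I-h^{-1}(\mathbf 1\mathbf 1'+M'W_3^+M),\qquad L=(K_1s_1,\ldots,K_hs_h).$$

Expanding the square in (4) gives

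$$C=C_1+h^{-2}C_2-h^{-1}(RL'W_3^+M+M'W_3^+LR),\tag{6}$$

where $C_1=R\operatorname{diag}(\tau)R$ and $C_2=M'W_3^+(\sum K_jH_jK_j)W_3^+M$. The estimator printed in Schott (1994) is that of $C_1+C_2$. The absence of $h^{-2}$ appears to be a misprint. The last term in (6) comes from the covariance between a slice mean and the covariance matrix of the same slice.

We estimate $G$ and $C$ by substitution, as Schott does. The estimate $\hat\alpha_j$ is the average over slice $j$ of $(3q)^{-1}\sum_{t=1}^q(\hat\Gamma'\hat w)_t^4$. The estimates $\hat H_j$ and $\hat s_j$ are slice averages in which $g$ is replaced by $|\hat\Gamma'(\hat w-\hat\mu_j)|^2/q$ and $u-\mu_j$ by $(I-\hat\Gamma\hat\Gamma')(\hat w-\hat\mu_j)$.

If $\hat A$ estimates a nonnegative definite matrix $A$, we estimate $A^+$ by $\hat A^-$. This is the Moore–Penrose inverse of $\hat A$ after all but its $\operatorname{rank}(A)$ largest roots have been set to zero. The ranks used for $W_3$, $G$, and $C$ are $m$, $h-1$, and

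$$\rho=h-1-m+k_2.$$

As in Schott's theorem, $k_2$ is taken as given here. With $\hat c^{ij}$ and $\hat g^{ij}$ the elements of $\hat C^-$ and $\hat G^-$, define

$$T_1=\sum_{i,j}\hat c^{ij}a_i'a_j,\qquad T_2=\frac12\sum_{i,j}\hat g^{ij}\operatorname{tr}(Z_iZ_j),$$

$$\nu_1=q\rho,\qquad\nu_2=(h-1)\{q(q+1)/2-1\}.$$

The next three results are numbered as in Schott (1994). All limits are taken as $n\to\infty$.

**Theorem 1.** Let $r=2$, and assume (A1)–(A3). Under $H_{0m}^2$, $T_2$ converges in distribution to $\chi^2_{\nu_2}$.

**Theorem 2.** Let $r=3$, assume (A1)–(A3), and let $\hat C$ be the estimate of (6). Under $H_{0m}^3$, $(T_1,T_2)$ converges in distribution to a pair of independent $\chi^2_{\nu_1}$ and $\chi^2_{\nu_2}$ variables. Hence $T_1+T_2$ is asymptotically $\chi^2_{\nu_1+\nu_2}$.

**Corollary 1.** Let $r=1$, and assume (A1) and (A3). Form $T_1$ from the estimate of $C_1$, with $W_1$ in place of $W_3$ and with rank $h-1-m$. Under $H_{0m}^1$, $T_1$ is asymptotically chi-squared with $q(h-1-m)$ degrees of freedom.

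The same proof gives the limit when Schott's own weight matrix is used.

**Corollary 2.** In the setting of Theorem 2, form $T_1$ from the estimate of $C_0=C_1+\kappa C_2$, where $\kappa=1$ or $h^{-2}$. Then $T_1+T_2$ converges in distribution to $Q_0+\sum_{j=1}^{\rho}\omega_jQ_j$. Here the $\omega_j$ are the positive roots of $C_0^+C$, and the variables $Q_0\sim\chi^2_{\nu_2}$ and $Q_1,\ldots,Q_\rho\sim\chi^2_q$ are independent. This limit is $\chi^2_{\nu_1+\nu_2}$ if and only if $C_0=C$. Equality holds for either $\kappa$ if $k_1=0$ or $k_2=0$, and for $\kappa=h^{-2}$ if $x$ is normal.

Schott's calculation treats the slices as independent samples from the $h$ conditional distributions. It also takes each of these distributions to be invariant under orthogonal transformations of the null space of $W_r$. Our proof covers that setting as well, without (A3). One lets $\Gamma$ span the null space and replaces $p-k$ by $q$. In place of Lemma 1 of the Appendix, one applies the law of large numbers and the central limit theorem within each slice.

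## 4. COUNTEREXAMPLES

The first example shows that the last term of (6) cannot be dropped.

**Example 1.** Let $x$ be uniform on the unit sphere of $\mathbb R^3$, so that $x_1$ is uniform on $(-1,1)$. Take $y=|x_1-1/4|$ and $h=2$. The first slice is $-1/4\le x_1\le3/4$, and the slice variances of $x_1$ are $4/48$ and $22/48$. The canonical signal coordinate is $u=(48/13)^{1/2}x_1$, and we treat signal quantities as scalars. We have $g=3(1-x_1^2)/2$ and

$$\tau_1=\tfrac{41}{32},\qquad\tau_2=\tfrac{23}{32},\qquad\mu_1>0,\qquad D_1=\tfrac4{13}-\tfrac{41}{32}<0.$$

Thus $k=k_2=k_3=1$ and $\rho=1$. Conditions (A1) and (A3) hold, and (A2) holds because $9/13>9/32$.

For $c=(1,-1)'$ we find $b=\mu_1/W_3$ and $e_1=-e_2=D_1^2/W_3$. Also $K_1=\tau_2D_1$ and $K_2=-\tau_1D_1$. Since $E(gu)=0$, the cross term in (4) is

$$-2\sum e_js_jK_jb=2\mu_1D_1^3(\tau_1-\tau_2)E_1(gu)/W_3^2.$$

This is negative, because $E_1(x_1-x_1^3)=11/64>0$. Hence $\omega_1<1$ in Corollary 2 for either $\kappa$.

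The second example shows that Theorems 1 and 2 and Corollary 1 all fail without (A3).

**Example 2.** Let $x\sim N_2(0,I)$, $h=2$, and $y=\varepsilon(x_1-2)$, where $\varepsilon=\pm1$ with equal probabilities. The sign $\sigma$ of $y$ is independent of $x$. Thus $k_1=k_2=k_3=0$ and (A1) and (A2) hold, although $k=1$.

The vector $\phi=(x_1,\,x_2,\,(x_1^2-x_2^2)/2,\,x_1x_2)'$ has mean $0$ and covariance matrix $I$. Let $\bar\phi_i$ be its average in slice $i$, and put $d=(n/2)^{1/2}(\bar\phi_2-\bar\phi_1)$.

Cutting at the sample median rather than at $0$ moves $|\sum\sigma_l|/2=O_p(n^{1/2})$ observations. Their first coordinates tend uniformly to $2$ in probability, and their second coordinates are independent standard normal variables. With $\eta=E\phi(2,x_2)=(2,0,3/2,0)'$, it follows that

$$d=N^{-1/2}\sum_l\sigma_l\{\phi(x_l)-\eta\}+o_p(1)\to_dN(0,I+\eta\eta').$$

For $m=0$, both weight matrices tend to $I-\mathbf 1\mathbf 1'/2$. Hence $T_1=d_1^2+d_2^2+o_p(1)$ and $T_2=d_3^2+d_4^2+o_p(1)$. The limiting distributions have means $6$ and $17/4$, whereas $\nu_1=\nu_2=2$.

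Without (A3), Theorem 2 can fail even when the slice boundaries have no effect.

**Example 3.** Let $x\sim N_3(0,I)$, $h=3$, and $y=\cos3\theta$, where $\theta$ is the polar angle of $(x_1,x_2)$. Given $y$, the harmonics of $\theta$ of orders $1$, $2$, and $4$ have mean zero. The conditional moments of $x$ of degrees $1$, $2$, and $4$ are therefore those of $N_3(0,I)$. Thus $k_3=0$, and (A1) and (A2) hold.

Take $m=0$, and apply Lemma 1 of the Appendix to $x$ and the traceless part of $xx'$. The limit of $T_1+T_2$ is a sum of squares of $16=\nu_1+\nu_2$ jointly normal $N(0,1)$ variables, namely two orthonormal slice contrasts of each of eight coordinates. But $E_i\{x_1(x_1^2-x_2^2)\}$ is a positive multiple of $E_iy$, which varies with $i$. Some of the 16 variables are therefore correlated, and the limit has a larger variance than $\chi^2_{16}$.

## APPENDIX: PROOFS

### A.1 Two Lemmas

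**Lemma 1.** Suppose that $P(y\in I_i)=1/h$ for each $i$. Let $\bar\phi_i$ be the average of a vector function $\phi(x)$ over the $i$th sample slice.

(a) If $E|\phi|<\infty$, then $\bar\phi_i\to_pE_i\phi$.

(b) If $E|\phi|^2<\infty$ and $E(\phi\mid y)=0$, then the $n^{1/2}\bar\phi_i$ converge jointly in distribution to independent $N(0,E_i\phi\phi')$ vectors.

*Proof.* Both claims hold for $\tilde\phi_i=n^{-1}\sum_l\phi(x_l)1\{y_l\in I_i\}$, by the law of large numbers and the central limit theorem. Now $\bar\phi_i-\tilde\phi_i=n^{-1}\sum_l\delta_l\phi(x_l)$, where the $\delta_l\in\{0,\pm1\}$ depend only on the responses. Each $I_1\cup\cdots\cup I_j$ contains $jn+o_p(n)$ responses, so $n^{-1}\sum|\delta_l|\to_p0$. This quantity is also bounded by $h$. For integrable $\psi\ge0$,

$$E\Big\{n^{-1}\sum|\delta_l|\psi(x_l)\Big\}\le t\,E\Big(n^{-1}\sum|\delta_l|\Big)+hE(\psi1\{\psi>t\}).$$

Letting $n\to\infty$ and then $t\to\infty$ shows that the left side tends to $0$. The choice $\psi=|\phi|$ proves (a). In (b), the $\phi(x_l)$ are independent and centered given the responses. Hence $nE|\bar\phi_i-\tilde\phi_i|^2$ equals the left side with $\psi=|\phi|^2$. ∎

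If symmetric matrices $\hat A$ converge in probability to a nonnegative definite $A$, then

$$\hat A^-\to_pA^+.\tag{A.1}$$

Indeed, with probability tending to one, $\hat A^-$ is obtained by applying to $\hat A$ a fixed continuous function that equals $0$ near $0$ and $1/t$ near the positive roots of $A$.

The formula in the next lemma is the usual first-order one (Tyler 1981). As in the residual bounds of Davis and Kahan (1970), only $\Gamma'\hat A$ needs a rate.

**Lemma 2.** Suppose also that the $q$ orthonormal columns of $\Gamma$ span the null space of $A$, and that $\Gamma'\hat A=O_p(n^{-1/2})$. Then the eigenspace of the $q$ smallest roots of $\hat A$ has an orthonormal basis $\tilde\Gamma$ with

$$\tilde\Gamma'=\Gamma'-\Gamma'\hat AA^++o_p(n^{-1/2}).$$

*Proof.* With probability tending to one, the projection on this eigenspace is $\hat P=I-\hat A\hat A^-$. Thus $\Gamma'\hat P=\Gamma'-U$, where $U=\Gamma'\hat A\hat A^-=O_p(n^{-1/2})$. The rows of $\Gamma'\hat P$ lie in the eigenspace and have Gram matrix $I-UU'=I+O_p(n^{-1})$. Take $\tilde\Gamma'=(I-UU')^{-1/2}\Gamma'\hat P$ and use (A.1). ∎

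### A.2 Proof of Theorem 1

We treat $r=2$ and $r=3$ together. By (A3), $m=k$ and the columns of $\Gamma$ span the null space of $W_r$. All limits in distribution below hold jointly, since each follows from (A.2) by Slutsky's theorem. A bar without a subscript denotes an average over the slices.

*The noise moments.* Write $B^\circ=B-q^{-1}(\operatorname{tr}B)I$ for a $q\times q$ matrix $B$. In slice $i$, let $\hat X_i$ be the sample covariance of $v$ with $u$, and let $\hat V_i$ be the sample covariance matrix of $v$. Then $\Gamma'\hat\Omega_i=\hat X_i+\hat V_i\Gamma'$.

By (2), the functions $v$, $vu'$, and $(vv')^\circ$ have mean zero given $y$. Apply Lemma 1 to them. Since $\bar v_i\bar u_i'=\bar v_i\mu_i'+o_p(n^{-1/2})$ and $\bar v_i\bar v_i'=O_p(n^{-1})$, we obtain

$$n^{1/2}(\bar v_i,\hat X_i,\hat V_i^\circ)\to_d(\xi_i,X_i,V_i).\tag{A.2}$$

The $h$ limits are independent and centered normal. The $i$th has the covariances of $(v,\ v(u-\mu_i)',\ (vv')^\circ)$ under $E_i$. By (2), they have the following properties.

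(i) $V_i$ is independent of $(\xi_i,X_i)$, because $(vv')^\circ$ is even in $v$ and the other two functions are odd.

(ii) The $q$ rows of $(\xi_i,X_i)$ are independent and identically distributed. For a scalar $e$ and a vector $d$, each component of $e\xi_i-X_id$ has variance $E_i[g\{e-(u-\mu_i)'d\}^2]$. Both facts follow from $E_i(vv'\mid u)=E_i(g\mid u)I$.

(iii) In an orthonormal basis of the traceless symmetric matrices, the coordinates of $V_i$ are independent $N(0,2\alpha_i)$ variables. For $q=1$ there is nothing to prove. Otherwise, equating the fourth moments of $v_1$ and $(v_1+v_2)/\sqrt2$ gives $E_i(v_1^2v_2^2)=\alpha_i$. Diagonalizing a traceless symmetric $B$ then gives $E_i(v'Bv)^2=2\alpha_i\operatorname{tr}B^2$.

*Standardization.* Replacing $\hat\Omega^{-1/2}$ by any $F$ with $F'F=\hat\Omega^{-1}$ multiplies every $\hat w$ by one orthogonal matrix, and so leaves the statistics unchanged. Choose the upper triangular Cholesky factor. Then $F\to_pI$ by Lemma 1(a), and triangularity gives $\Gamma'F=(\Gamma'F\Gamma)\Gamma'$. Put

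$$\tilde\tau_i=\frac{\operatorname{tr}(\Gamma'\hat\Omega_i\Gamma)}{\operatorname{tr}(\Gamma'\hat\Omega\Gamma)},\qquad\tilde D_i=S_i-\tilde\tau_iI=F(\hat\Omega_i-\tilde\tau_i\hat\Omega)F'.$$

By Lemma 1(a), $\hat\mu_i$, $\tilde\tau_i$, and $\tilde D_i$ are consistent for $\mu_i$, $\tau_i$, and $D_i$. The matrix $\Gamma'(\hat\Omega_i-\tilde\tau_i\hat\Omega)\Gamma$ has trace zero, so it equals its traceless part. Hence (A.2) gives

$$n^{1/2}\Gamma'\hat\mu_i\to_d\xi_i-\bar\xi,\qquad n^{1/2}\Gamma'\tilde D_i\to_d(X_i-\tau_i\bar X)+(V_i-\tau_i\bar V)\Gamma'.\tag{A.3}$$

In particular, whenever $\tilde\Gamma=\Gamma+O_p(n^{-1/2})$,

$$n^{1/2}\tilde\Gamma'\tilde D_i\tilde\Gamma=n^{1/2}\Gamma'\tilde D_i\Gamma+o_p(1)\to_dV_i-\tau_i\bar V.\tag{A.4}$$

*The estimated eigenspaces.* The quantities $\hat\tau_i$, $a_i'a_j$, and $\operatorname{tr}(Z_iZ_j)$ do not depend on the orthonormal bases chosen for the eigenspaces. We may therefore compute them in the bases supplied by Lemma 2.

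With $\tilde\lambda=h^{-1}\sum(\tilde\tau_i-1)^2$, we have

$$\hat W_2^*-\tilde\lambda I=h^{-1}\sum\tilde D_i\{\tilde D_i+2(\tilde\tau_i-1)I\}.$$

By (A.3), premultiplying either this matrix or $\hat W_1$ by $\Gamma'$ gives $O_p(n^{-1/2})$. By assumption (A2), Lemma 2 then applies to $\hat W_r^*-\tilde\lambda I$. Thus (A.4) yields

$$qn^{1/2}(\hat\tau_i-\tilde\tau_i)=n^{1/2}\operatorname{tr}(\hat\Gamma_*'\tilde D_i\hat\Gamma_*)\to_d\operatorname{tr}(V_i-\tau_i\bar V)=0.$$

Consequently (A.3) and (A.4) hold with $\hat D_i$ in place of $\tilde D_i$. It follows that $\hat W_r\to_pW_r$ and $\Gamma'\hat W_r=O_p(n^{-1/2})$. Lemma 2 therefore applies to $\hat W_r$, and (A.4) gives

$$Z_i\to_dV_i-\tau_i\bar V.\tag{A.5}$$

*The weights.* By Lemma 1(a), the slice moments of $\hat w$ of order at most four converge in probability to the conditional moments of $x$. Also $\hat\Gamma\hat\Gamma'\to_p\Gamma\Gamma'$, so $\hat H_i$ and $\hat s_i$ are consistent. The slice average of $(\gamma'\hat w)^4$ converges uniformly over unit vectors $\gamma$, and its limit is $3\alpha_i$ on the column space of $\Gamma$. Hence $\hat\alpha_i$ is consistent, whichever basis $\hat\Gamma$ is used.

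The matrix $I-h^{-1}\tau\mathbf 1'$ is idempotent with trace $h-1$, and each $\alpha_i$ is positive because $\tau_i$ is. So $G$ has rank $h-1$, and $\hat G^-\to_pG^+$ by (A.1).

By (iii), the coordinates of the limits in (A.5), divided by $\sqrt2$, form $q(q+1)/2-1$ independent $N_h(0,G)$ vectors $\zeta$. The limit of $T_2$ is the sum of the corresponding forms $\zeta'G^+\zeta$, each of which is $\chi^2_{h-1}$. ∎

### A.3 Proof of Theorem 2

Section A.2 has dealt with $T_2$. Since $\hat W_3=h^{-1}\sum(\hat\mu_j\hat\mu_j'+\hat D_j^2)$, equations (A.3) and (3) give

$$n^{1/2}\Gamma'\hat W_3\to_dh^{-1}\sum\{(\xi_j-\bar\xi)\mu_j'+(X_j-\tau_j\bar X)D_j\}=h^{-1}\sum(\xi_j\mu_j'+X_jK_j).$$

Apply Lemma 2 to $\hat W_3$. For every $c\in\mathbb R^h$, with $b$ and $e_j$ as in (5),

$$\sum c_ia_i\to_d\sum(c_j-\bar c)\xi_j-\sum(\xi_j\mu_j'+X_jK_j)b=\sum(e_j\xi_j-X_jK_jb).\tag{A.6}$$

By (ii) and (4), the limit of the $q\times h$ matrix $(a_1,\ldots,a_h)$ has independent $N_h(0,C)$ rows. By (i), it is independent of the limits in (A.5).

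The estimate $\hat C$ is consistent by Section A.2 and (A.1). Section A.4 shows that $C$ has rank $\rho$, so $\hat C^-\to_pC^+$. Each of the $q$ rows therefore contributes an independent $\chi^2_\rho$ variable to the limit of $T_1$. ∎

### A.4 The Rank of $C$

By (4), $c'Cc=0$ if and only if, for each $j$, the affine function $e_j-(u-\mu_j)'K_jb$ vanishes almost surely on the event $\{y\in I_j,\ v\ne0\}$. This event has positive probability because $\tau_j>0$.

By (3), $u'K_jb=x'K_jb$. If $K_jb\ne0$, then $p\ge2$ and the function vanishes only when $x$ lies in a hyperplane. An elliptical law in dimension at least two puts no mass on a hyperplane except possibly at its center, where $v=0$. Hence

$$c'Cc=0\iff e_j=0\text{ and }K_jb=0\text{ for all }j.\tag{A.7}$$

If every $K_jb$ is zero, then the $D_jb$ are all equal. They sum to zero, so they vanish. Thus a null vector of $C$ has the form $c=t\mathbf 1+M'b_0$, with $b_0$ in

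$$\mathcal B=\operatorname{range}(W_3)\cap\operatorname{null}(W_2).$$

Conversely, let $c$ have this form. Then (5) gives $\bar c=t$ and $b=W_3^+W_1b_0=W_3^+W_3b_0=b_0$. So $c$ satisfies (A.7), and $c$ determines $(t,b_0)$.

The space $\mathcal B$ is the orthogonal complement of the range of $W_2$ within the range of $W_3$, so it has dimension $m-k_2$. Therefore $C$ has nullity $1+m-k_2$ and rank $\rho$. ∎

### A.5 Proofs of the Corollaries

For Corollary 1, the derivation of (A.3) does not use assumption (A2). It gives $n^{1/2}\Gamma'\hat W_1\to_dh^{-1}\sum\xi_j\mu_j'$. Lemma 2 then shows that $\hat\tau_i$ is consistent, and that (A.6) holds with $W_1$ for $W_3$ and $0$ for $K_j$. The limiting rows have covariance matrix $R\operatorname{diag}(\tau)R$. Now $R$ is the projection orthogonal to $\mathbf 1$ and the rows of $M$, so this matrix has rank $h-1-m$. The result follows as in Section A.3.

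For Corollary 2, note that

$$c'C_0c=\sum\tau_je_j^2+\kappa h^2\sum E_j[g\{(u-\mu_j)'K_jb\}^2].$$

By the argument for (A.7), $C_0$ has the same null space as $C$. Hence $\hat C_0^-\to_pC_0^+$, and diagonalizing the limiting quadratic form gives the stated limit.

If that limit is $\chi^2_{\nu_1+\nu_2}$, then its mean and variance force $\sum\omega_j=\sum\omega_j^2=\rho$. Thus every $\omega_j=1$, and so $C_0=C$. The converse is immediate.

Finally, $k_1=0$ gives $M=0$, and $k_2=0$ gives $K_j=0$ for all $j$. In either case $C_0=C=C_1$. If $x$ is normal, then $g$ is independent of $(y,u)$, so every $s_j=0$ and $C=C_1+h^{-2}C_2$. ∎
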